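# On 2-Armed Bandits and Mirror-Image Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Macready and Wolpert proved that the greedy strategy is optimal for a 2-armed bandit whose arms carry two known Gaussians of equal variance in an unknown order. We give a proof that only counts pulls. Any strategy can be merged with its mirror image into one that starts on the more promising arm and does at least as well. The argument needs no densities, Bayes formula or value functions. It applies to any two distributions with finite means, and so it also proves Feldman's general theorem.

**Contents**

1. Introduction
2. Bandits and Mirror Images
3. Expected payoff as a count of pulls
4. Optimality of the Greedy Strategy
5. Previous analyses of the greedy strategy
6. Discussion and Conclusions

## 1 Introduction

In most bandit problems a player must give up some immediate payoff in order to learn. There is a well-known exception, in which the two payoff distributions are known and only their assignment to the two arms is hidden. Here it is best to be greedy at every pull.

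Macready and Wolpert [1] studied the Gaussian form of this problem as a model of optimization. Their main theorem (Theorem 1 of [1]) says that when the variances are equal, the greedy strategy is optimal for every prior and every number of pulls. The same conclusion for general distributions is due to Feldman [2]. Our contribution is a simpler proof.

Section 2 explains the idea informally, and Section 3 fixes notation and writes the expected payoff as a count. Section 4 proves the theorem and then treats some other objectives. Section 5 compares the proof with earlier ones and credits its ingredients, and Section 6 concludes. A reader who wants only the proof needs Sections 3 and 4.1.

## 2 Bandits and Mirror Images

Imagine that all payoffs are written down beforehand in two lists, one drawn from the better distribution and one from the worse. One list is hidden behind each arm. The player wants to read as many entries as possible from the better list.

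Keep the lists fixed and run a strategy twice, once for each way of hiding them. This gives two scores. We would like the larger score to occur in the more probable case. We shall see that a player can always arrange this without knowing which case holds, and that in doing so the player begins with the greedy pull.

## 3 Expected payoff as a count of pulls

### 3.1 Notation

Let $F_1,F_2$ be distributions on the real line with finite means $\mu_1,\mu_2$. In [1] they are Gaussians with standard deviations $\sigma_1,\sigma_2$. With prior probability $\mathcal P$, arm $\alpha$ pays independent draws from $F_1$ and arm $\beta$ pays independent draws from $F_2$. Otherwise the roles are reversed. We make $m$ pulls, with payoffs $p_1,\dots,p_m$, and wish to maximize the expectation of $p=p_1+\dots+p_m$.

If $\mu_1=\mu_2$, all strategies have the same expected payoff. We may therefore assume $\mu_1>\mu_2$, and we call the arm with distribution $F_1$ *good*.

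**Definition 1** A *strategy* chooses each arm as a measurable function of the earlier choices and payoffs, and possibly of an independent random seed. It is *greedy* if it always pulls an arm with the highest conditional expected payoff. Equivalently, it always pulls an arm whose posterior probability of being good is at least $1/2$. Ties may be broken in any way.

By conditioning on the seeds, it suffices to compare deterministic strategies. All strategies below are deterministic.

### 3.2 Counting good pulls

Draw a *good list* of $m$ entries from $F_1$ and a *bad list* of $m$ entries from $F_2$, all independent. Independently of the entries, put the good list behind $\alpha$ with probability $\mathcal P$ and behind $\beta$ otherwise. The bad list goes behind the other arm. Each pull reveals the next entry behind the chosen arm.

**Definition 2** For a given strategy and pair of lists, let $u$ be the number of good pulls made if the good list is behind $\alpha$. Let $v$ be the number made if it is behind $\beta$.

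Given the placement and the past, a good pull has mean $\mu_1$ and a bad pull has mean $\mu_2$. Summing over the pulls gives:

**Lemma 1** *The expected payoff of any strategy is*

$$E(p)=m\mu_2+(\mu_1-\mu_2)\,E\big[\mathcal P u+(1-\mathcal P)v\big].$$

## 4 Optimality of the Greedy Strategy

### 4.1 Proof for arbitrary payoff distributions

Write $N_S(t)$ for the number of times a strategy $S$ chooses $\alpha$ in its first $t$ pulls.

**Lemma 2** *For any strategies $S$ and $S'$ there is a strategy $T$ such that, whatever lists are behind the arms,*

$$N_T(t)=\max\{N_S(t),N_{S'}(t)\}\qquad(0\le t\le m).$$

**Proof:** The maximum starts at $0$ and rises by $0$ or $1$ at each step, so it prescribes a sequence of pulls. We must check that each pull can be chosen using only the entries already revealed.

Suppose the first $t<m$ prescribed pulls have revealed $i$ entries behind $\alpha$ and $j=t-i$ behind $\beta$. The next pull is $\alpha$ exactly when $S$ or $S'$ reaches entry $i+1$ of $\alpha$ within $i+j+1$ pulls. In that many pulls, any strategy reaches exactly one of entry $i+1$ of $\alpha$ and entry $j+1$ of $\beta$. To learn which, replay it on the revealed entries until it first asks for an unrevealed one. ∎

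Now suppose $\mathcal P\ge 1/2$, and let $S$ be any strategy, with counts $u$ and $v$. Let $S'$ be its *mirror image*, the same rule with the names $\alpha$ and $\beta$ exchanged. Under either placement, $S'$ reads the lists just as $S$ reads them under the other placement.

Form $T$ by Lemma 2. One of $S$ and $S'$ starts with $\alpha$, so $T$ starts with $\alpha$. After $m$ pulls the counts are as follows.

| Good list behind | $N_S(m)$ | $N_{S'}(m)$ | $N_T(m)$ | Good pulls of $T$ |
|---|---|---|---|---|
| $\alpha$ | $u$ | $v$ | $\max(u,v)$ | $\max(u,v)$ |
| $\beta$ | $m-v$ | $m-u$ | $m-\min(u,v)$ | $\min(u,v)$ |

Since $\mathcal P\ge 1-\mathcal P$,

$$\mathcal P\max(u,v)+(1-\mathcal P)\min(u,v)\ \ge\ \mathcal P u+(1-\mathcal P)v. \tag{1}$$

Together with Lemma 1, this shows:

**Lemma 3** *If $\mathcal P\ge1/2$, then for every strategy $S$ there is a strategy $T$ that starts with $\alpha$ and has at least the expected payoff of $S$.*

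We finish by induction on $m$, for all priors at once. The case $m=0$ is trivial. Let $G$ be greedy and let $S$ be arbitrary. Name the arms so that $G$ starts with $\alpha$. Then $\mathcal P\ge1/2$, and by Lemma 3 we may assume that $S$ also starts with $\alpha$.

Given their common first payoff, $G$ and $S$ face the same problem with $m-1$ pulls, with the posterior in place of $\mathcal P$. In that problem $G$ is still greedy, so it does at least as well as $S$ by the induction hypothesis. Averaging over the first payoff completes the proof.

**Theorem 1** *For any $F_1,F_2$ with finite means, any prior $\mathcal P$ and any number of pulls $m$, every greedy strategy maximizes the expected total payoff.*

Theorem 1 of [1] is the case of two Gaussians with $\sigma_1=\sigma_2$. Theorem 2 of [1] is the case in which $\mathcal P<1/(m+1)$ or $\mathcal P>m/(m+1)$.

### 4.2 Other objectives

Nothing in this subsection is needed for Theorem 1.

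**Decreasing discounts.** Let $\gamma_1\ge\dots\ge\gamma_m\ge\gamma_{m+1}=0$. Then

$$\sum_{t=1}^m\gamma_tp_t=\sum_{t=1}^m(\gamma_t-\gamma_{t+1})(p_1+\dots+p_t).$$

By Theorem 1, a greedy strategy maximizes the expectation of every term on the right. It is therefore optimal for these discounts.

**Arbitrary discounts when $\sigma_1=\sigma_2$.** For Gaussians with a common variance $\sigma^2$ we can borrow the reflection used in [1] and apply it to the whole record at once. Code the arms as $\pm1$, let $\theta$ be the good arm, and let $g_t$ be the arm pulled at time $t$. Put

$$c=\frac{\mu_1+\mu_2}{2},\qquad d=\frac{\mu_1-\mu_2}{2},\qquad y_t=g_t(p_t-c).$$

Given $\theta$ and the past, $p_t$ has law $N(c+d\theta g_t,\sigma^2)$, so $y_t$ has law $N(d\theta,\sigma^2)$. Hence the joint law of $\theta,y_1,\dots,y_m$ is the same for all strategies. For a fixed strategy, the history before pull $t$ and the values $y_1,\dots,y_{t-1}$ determine each other. With $M_t=E(\theta\mid y_1,\dots,y_{t-1})$ we get

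$$E(p_t)=c+d\,E(g_tM_t)\le c+d\,E|M_t|.$$

The bound does not depend on the strategy, and a greedy strategy attains it for every $t$. In this case, then, greedy is optimal for all discounts $\gamma_t\ge0$.

**Nonlinear utilities.** Return to general $F_1,F_2$. Let $\varphi$ be bounded and measurable, with

$$\int\varphi(x+z)\,dF_1(z)\ge\int\varphi(x+z)\,dF_2(z)\quad\text{for all }x. \tag{2}$$

Let $R_k$ be the sum of the first $k$ good entries and the first $m-k$ bad entries. Fix a placement of the lists. A strategy that makes $K$ good pulls receives $p=R_K$, so

$$\varphi(p)=\varphi(R_0)+\sum_{k=0}^{m-1}\mathbf 1\{K>k\}\big[\varphi(R_{k+1})-\varphi(R_k)\big].$$

By the replay argument of Lemma 2, the event $K>k$ is determined by the first $k$ good and $m-1-k$ bad entries. Given these entries, the bracket has a conditional mean $w_k$, which is nonnegative by (2). Thus $W(n)=\sum_{k<n}w_k$ is nondecreasing in $n$ and does not depend on the strategy or the placement. Averaging over placements,

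$$E\varphi(p)=E\varphi(R_0)+E\big[\mathcal P\,W(u)+(1-\mathcal P)\,W(v)\big].$$

Applying (1) to $W(u)$ and $W(v)$ gives Lemma 3 for this objective. The induction also carries over, because $\varphi(p_1+\cdot)$ again satisfies (2). We recover, for bounded utilities, the sufficiency part of a theorem of Chen, Lin and Zhang [3].

**Theorem 2** *If $\varphi$ is bounded and measurable and satisfies (2), then every greedy strategy maximizes $E\varphi(p)$.*

For Bernoulli payoffs and $\varphi=\mathbf 1_{[r,\infty)}$, this is the two-armed case of a conjecture of Nouiehed and Ross [4], which was settled in [3].

## 5 Previous analyses of the greedy strategy

The earlier proofs known to us follow one of two routes.

The first route shows that both arms give the same information. Macready and Wolpert [1] prove, by a backward induction through nested integrals, that the optimal future payoff depends only on the posterior. They then use a reflection to show that the law of the next posterior does not depend on the arm pulled. The Bernoulli analogue, with success probabilities summing to one, was solved by Bradt, Johnson and Karlin [5]. See also Bather [6] and the account by Kobzar and Kohn [7].

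The equal-variance paragraph of Section 4.2 is this argument with the backward induction removed, and we claim no new idea in it. That form is very short, but it relies on a symmetry between the two distributions which fails when $\sigma_1\ne\sigma_2$.

The second route is that of Feldman [2], developed further by Rodman [8]. Feldman's theorem is quoted in [1] for Bernoulli payoffs, but it holds for general distributions. It therefore already answers the question about unequal variances raised there. As presented in [3], the proof studies the advantage of starting with $\alpha$ rather than $\beta$ and playing greedily afterwards. It has five steps:

1. The advantage is antisymmetric about $\mathcal P=1/2$.
2. The openings $\alpha\beta$ and $\beta\alpha$ have the same value.
3. With Bayes' formula, this gives an integral recursion for the advantage.
4. In Rodman's unnormalized weights, an induction on the recursion shows that the advantage is monotone.
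5. Induction on the horizon then gives optimality.

Our proof keeps the symmetry between the arms, the last induction, and Feldman's device of counting good pulls. Steps 2–4, which carry the work in that proof, are replaced by Lemma 2 and inequality (1). The advantage function is never defined and no posterior is computed.

The tools we use are standard. Drawing the payoffs in advance is the reward-stack model [9], and the view of strategies as increasing lattice paths appears in Mandelbaum [10]. Lemma 2 is the analogue for such paths of the fact that the maximum of two stopping times is a stopping time. Replacing a pair by its maximum and minimum is the basic move of lattice programming [11]. The step we have not seen elsewhere is to apply this move to a strategy and its own mirror image.

## 6 Discussion and Conclusions

The greedy strategy is optimal in this problem whether or not the two arms are equally informative. The reason is that the two scores of any strategy can be sorted, for every pair of lists, so that the larger one falls in the more probable case.

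The proof uses the fact that there are only two arms, since a single count then records how the pulls have been divided. Rodman [8] showed that greedy remains optimal with one good arm and any number of identical bad ones. It would be interesting to find a sorting proof of that result too.

## References

[1] W.G. Macready, D.H. Wolpert, *On 2-Armed Gaussian Bandits and Optimization*, Santa Fe Institute Working Paper 1996-03-009, (1996).

[2] D. Feldman, *Contributions to the "two-armed bandit" problem*, Ann. Math. Statist., **33**, 847, (1962).

[3] Z. Chen, Y. Lin, J. Zhang, *A Confirmation of a Conjecture on the Feldman's Two-armed Bandit Problem*, arXiv:2206.00821, (2022).

[4] M. Nouiehed, S.M. Ross, *A conjecture on the Feldman bandit problem*, J. Appl. Probab., **55**, 318, (2018).

[5] R.N. Bradt, S.M. Johnson, S. Karlin, *On sequential designs for maximizing the sum of n observations*, Ann. Math. Statist., **27**, 1060, (1956).

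[6] J.A. Bather, *The minimax risk for the two-armed bandit problem*, in *Mathematical Learning Models: Theory and Algorithms*, Springer: New York, (1983).

[7] V.A. Kobzar, R.V. Kohn, *A PDE-Based Analysis of the Symmetric Two-Armed Bernoulli Bandit*, arXiv:2202.05767, (2022).

[8] L. Rodman, *On the many-armed bandit problem*, Ann. Probab., **6**, 491, (1978).

[9] T. Lattimore, C. Szepesvári, *Bandit Algorithms*, Cambridge University Press: Cambridge, (2020).

[10] A. Mandelbaum, *Discrete multi-armed bandits and multi-parameter processes*, Probab. Theory Related Fields, **71**, 129, (1986).

[11] D.M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res., **26**, 305, (1978).
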